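# The worst case of the lowest level/bfs push-relabel algorithm for matroid polytope membership

Claude

*Autonomous unpublished manuscript*

#### Abstract

Olariu proposed a push-relabel algorithm for matroid polytope membership which combines the lowest level rule with a bfs traversal. He bounded its running time by $\mathcal O(\gamma n^6)$, where $\gamma$ is the cost of finding a push. We determine its number of pushes in the worst case over instances, initial bases and the choices which the algorithm leaves free. If at most $\rho$ Carathéodory reductions are allowed, and they are used in the best possible way, this number is $\Theta(n^5+n^6/(\rho+1))$. The term $n^5$ comes from a run during which the active bases stay affinely independent, so no reduction can shorten it. We also give an implementation with time complexity $\mathcal O(\gamma n^5)$. Thus the original bound can be improved by a factor $n$ and, while the choices stay free, by no more.

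Keywords: push-relabel algorithms, matroid polytope, Carathéodory reduction, lower bounds.

# 1 Introduction

The push-relabel method [4] was adapted to matroid polytope membership by Frank and Miklós [3], who always treat an element of highest level. Olariu [7] starts instead from an element of lowest level and continues with a bfs traversal, called a wave. He proves that there are $\mathcal O(n^3)$ waves. By reducing the number of bases in the current convex combination after each wave, he obtains the time bound $\mathcal O(\gamma n^6)$.

We show how far this analysis can be improved. Its bounds on phases, waves and both kinds of pushes are attained simultaneously (Theorem 2). The number of pushes is $\Theta(n^6)$ without reductions, and $\Theta(n)$ reductions are necessary and sufficient to bring it down to $\Theta(n^5)$ (Theorem 3). Reducing this rarely saves a factor $n$ in the time bound (Theorem 1). In the lower bounds we choose the initial basis, the ties between lowest elements and the exchanges, none of which is prescribed in [7].

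The closest lower bounds we know concern maximum flows: Zadeh's networks for shortest augmenting paths [11], and the examples of Cheriyan and Maheshwari for preflow-push rules [1]. From [11] we borrow the idea of $\Theta(n)$ rounds, each sending $\Theta(n^2)$ small amounts through a complete bipartite pattern and then along a long path. This accounts for $n^4$ pushes. The further factors come from the convex combination, which has no counterpart in a network. Other algorithms for the membership problem are given in [2], [6] and [9]. Our upper bounds concern the strategy of [7] and are not claimed as records for the problem itself.

Let $M$ be a matroid on $E$, with $|E|=n$ (see [8] for terminology). For a basis $B$ and $s\notin B$, let $C(B,s)$ be the circuit in $B+s$. For a level function $\varphi:E\to\{0,\dots,n\}$, write $\varphi_{min}(S)=\min_{u\in S}\varphi(u)$. We call $B$ *closed for* $s$ if $s\in B$ or $\varphi_{min}(C(B,s))=\varphi(s)$. We need the following form of a monotonicity lemma of Frank and Miklós.

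**Lemma 1.** ([3]) Let $B$ be closed for $s$. It stays so when the level of another element increases. If $s'\notin B$ and $t\in B$ is an element of minimum level in $C(B,s')$, then $B'=B-t+s'$ is also closed for $s$.

*Proof.* Put $V=\{u:\varphi(u)\ge\varphi(s)\}$. Being closed means that $B\cap V$ spans $s$. Raising another element can only enlarge $V$. If $t\notin V$, then $B'\cap V\supseteq B\cap V$. If $t\in V$, then $C(B,s')-t\subseteq B'\cap V$, so $B'\cap V$ spans $t$ and hence all of $B\cap V$. ∎

# 2 Matroid polytope membership

Given $\mathbf g\in\mathbb R_+^E$, the algorithm maintains a level function and a convex combination $\overline{\mathbf x}=\sum_B\lambda_B\chi_B$ of bases. A basis is *active* if $\lambda_B>0$. The *excess* of $u$ is $\mathbf g(u)-\overline{\mathbf x}(u)$. An element is *larger* if its excess is positive and *neutral* if it is zero.

A triple $(B,s,t)$ is *active* if $B$ is active, $s\notin B$, $t\in C(B,s)$ and $\varphi(t)=\varphi_{min}(C(B,s))=\varphi(s)-1$. For a larger element $s$, a *push from $s$ to $t$ on $B$* transfers the amount
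$$\Delta=\min\{\mathbf g(s)-\overline{\mathbf x}(s),\lambda_B\}$$
from $\lambda_B$ to $\lambda_{B-t+s}$. It is *neutralizing* if $s$ becomes neutral and *common* otherwise. A *treatment* of $s$ pushes while possible, and then *lifts* $s$ by one level if it is still larger. These operations preserve the property (see [3], [7])

(L2) $\quad\varphi_{min}(C(B,u))\ge\varphi(u)-1$ for every active $B$ and every $u\notin B$.

The algorithm stops when (I) no element is larger, or (II) some empty level lies below all larger elements.

**Algorithm 1** The lowest level/bfs algorithm of [7]

```
φ ← 0;  x̄ ← the characteristic vector of an initial basis
while neither (I) nor (II) holds do                    ▷ one wave
    Q ← a queue holding one larger element of minimum level
    while Q ≠ ∅ do
        remove the first element s of Q                ▷ treat s
        while s is larger and some (B,s,t) is active do
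            push from s to t on B
            if t is larger and t ∉ Q then append t to Q
        if s is larger then φ(s) ← φ(s)+1;  Q ← ∅
```

The printed pseudocode of [7] shows one push for each removal from the queue. We follow its analysis (Lemmas 4 and 5 there), in which each removed element is treated completely. A *phase* is the part of an execution between two liftings.

A *reduction* replaces $\lambda$ by another convex combination of the currently active bases with the same value $\overline{\mathbf x}$. A *$\rho$-policy* is any rule for inserting reductions between operations which makes at most $\rho$ of them in each execution. It may depend on the instance and on the whole history.

**Lemma 2.** ([7]) There are at most $n^2$ liftings, at most $n$ waves in a phase, and at most $n$ treatments in a wave. Hence there are at most $\nu=n^2(n^2+1)$ neutralizing pushes.

*Proof.* If all larger elements are on level $n$, then (II) holds, so no level exceeds $n$. In a wave the elements leave the queue in nonincreasing order of level, and pushes go downwards, so no element is treated twice. A wave without a lifting decreases the number of larger elements. ∎

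We store each active basis in a *record*. A push with $\Delta=\lambda_B$ rewrites the record of $B$. Any other push is neutralizing and creates a record. If the resulting basis was already active, the rewritten or new record is deleted and its coefficient is added to the old one.

**Lemma 3.** For $0\le\rho\le n$ there is a $\rho$-policy under which every execution has $\mathcal O(n^6/(\rho+1))$ pushes.

*Proof.* Reduce to at most $n+1$ bases as soon as more than $\nu/(\rho+1)$ neutralizing pushes have been made since the last reduction, or since the start. This happens at most $\rho$ times. Each period without a reduction involves at most
$$N=n+2+\nu/(\rho+1)$$
records.

For an element $s$, cut the execution at the reductions and at the liftings of $s$. Summed over all $s$, this gives at most $n^2+n(\rho+1)$ intervals. After a common push from $s$, the record used is deleted or holds a basis containing $s$. In the latter case it stays closed for $s$ during the rest of the interval, by Lemma 1. So each interval of $s$ has at most $N$ common pushes from $s$, and the total number of pushes is at most
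$$\nu+N\,(n^2+n(\rho+1))=\mathcal O(n^6/(\rho+1)).\tag{1}$$
∎

**Remark 1.** Under the highest level rule of [3], each element is neutralized at most once in a phase. The same proof, with $\nu=\mathcal O(n^3)$, gives $\mathcal O(n^5/(\rho+1))$ pushes for $\rho\le n$.

Let $\gamma\ge1$ be the time of a *test*: given an active basis $B$ and an element $s$, find an active triple $(B,s,t)$ or report that there is none. This is the search whose cost is called $\gamma$ in [7], restricted to one basis. As there, arithmetic operations have unit cost.

We use the recombination algorithm of Litterer and Lyons [5], as improved by Tchernychova [10]. It reduces a convex combination of $N$ points of $\mathbb R^n$ to a combination of at most $n+1$ of them, with the same value, in time $\mathcal O(Nn+n^3\log N)$.

**Theorem 1.** Algorithm 1, with equal bases allowed to occupy separate records, can be implemented in time $\mathcal O(\gamma n^5)$.

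*Proof.* Use the policy of Lemma 3 with $\rho=n$, so that $N=\mathcal O(n^3)$. We do not merge records, which does not affect Lemmas 2 and 3. Keep the records in a list and append new ones at its end.

Each element $s$ has a pointer into the list, like the current edge of [4]. The pointer is reset at every reduction and every lifting of $s$. To treat $s$, test the record under its pointer, push if possible, and advance the pointer unless a neutralizing push was made. By (L2) and Lemma 1, all records behind the pointer are closed for $s$. So $s$ may be lifted when the list is exhausted.

The number of tests is bounded by (1), which is $\mathcal O(n^5)$. Rewriting a record takes constant time. Creating a record or starting a wave takes time $\mathcal O(n)$, and this happens $\mathcal O(n^4)$ times. There are at most $n$ reductions, each taking time $\mathcal O(n^4)$. ∎

# 3 A worst case instance

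The instance consists of a long ladder and a block of elements which rises one level per round. In each round the block sends $\Theta(n^2)$ separate waves down the ladder.

## 3.1 The matroid and the vector

Let $m\ge2$, $L=20m$ and $\kappa=8m+3$. Take the disjoint sets
$$E_0=\{p_0,q_0,z_1,\dots,z_m\},\qquad E_k=\{p_k,q_k\}\quad(1\le k\le L-1),$$
$$E_L=\{a^0_l,a^1_l,c_l,t_l,t'_l: l\in\mathbb Z_L\}\cup W,\qquad W=\{w_0,\dots,w_{2L}\}.$$
Write $A^b=\{a^b_l\}_l$ for $b\in\{0,1\}$, $T=\{t_l\}_l$, $T'=\{t'_l\}_l$ and $U_k=E_k\cup\dots\cup E_L$. The *slacks* of a set $H\subseteq U_0$ are
$$d_k(H)=|H\cap U_k|-(2L-k),\qquad 0\le k\le L.$$
Call $H$ *admissible* if $d_0(H)=0$ and all its slacks are nonnegative. By Hall's theorem, the admissible sets are the transversals of the family consisting of $U_0,\dots,U_{L-1}$ and $L$ copies of $U_L$. Their complements in $U_0$ are therefore the bases of a matroid, a so-called nested matroid.

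Let $M$ be the direct sum of this matroid and a uniform matroid of rank one on the *tags*
$$*,\ P,\ G,\ R^0,\ R^1,\ S^0,\ S^1,\quad X_i,\ Y_i,\ Z_i\quad(i\in\mathbb Z_L).$$
It has $241m+8$ elements. A basis of $M$ is described by its tag and by the admissible set of elements of $U_0$ which it omits. We call these its *holes*. For $s,t\in U_0$, a push from $s$ to $t$ moves a hole from $s$ to $t$.

**Remark 2.** Let $s$ be a hole of an active basis $B$.

(a) Let $s\in E_k$ and $t\in B\cap E_{k'}$, with $k'\le k$. Moving the hole to $t$ lowers $d_{k'+1},\dots,d_k$ by one and changes no other slack. If these slacks are positive, then $t\in C(B,s)$. If also $\varphi(t)=\varphi(s)-1$, then $(B,s,t)$ is active by (L2). For $k'=k$ there is no condition on the slacks.

(b) If $s\in U_k$ and $d_k=0$, then $C(B,s)\subseteq U_k$.

Define two sets of size $L$:
$$F^1=E_1\cup E_3\cup\dots\cup E_{L-1},\qquad F^0=\{p_0,p_{L-1}\}\cup E_2\cup E_4\cup\dots\cup E_{L-2}.$$
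To each tag other than $*$ we assign a mass and a *reference basis*.

| tag | mass | holes |
|---|---|---|
| $X_i$ | $m$ | $A^0\cup F^1$ |
| $Y_i$ | $Lm$ | $T\cup T'$ |
| $Z_i$ | $L^2m$ | $(T'-t'_i+a^0_i)\cup F^1$ |
| $R^b$ | $L^5$ | $T'\cup F^b$ |
| $S^b$ | $m$ | $T'\cup F^b$ |
| $P$ | $L^5$ | $(T'-t'_0+w_0)\cup F^1$ |
| $G$ | $m-1$ | $T'\cup F^1$ |

For $Y_i$ we have $d_k=k$. In a row containing $F^b$ we have $d_k=1$ if $0<k<L$ and $k\equiv b\pmod 2$, and $d_k=0$ otherwise.

Let $\mu=\mathcal O(m^5)$ be the sum of the masses of all tags. From now on, coefficients and excesses are measured in units of $1/\mu$. Let $\mathbf x^0$ be the convex combination given by the table, and put
$$\mathbf g(u)=\begin{cases}0&\text{if }u\in E_0,\\ \mathbf x^0(u)+m/\mu&\text{if }u\in E_1\cup\dots\cup E_{L-1},\\ \mathbf x^0(u)&\text{if }u\in T\cup T'\text{ or }u\text{ is a tag},\\ 1&\text{otherwise.}\end{cases}$$
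Each element in the second case is a hole for $S^0$ or $S^1$, so $\mathbf g\le1$. The initial basis $B_0$ has tag $*$ and holes $W-w_0$.

**Lemma 4.** Starting from $B_0$, Algorithm 1 can reach the combination in the table, with $\varphi=0$ on $E_0$ and $\varphi=1$ on $U_1$. Until then, each tag belongs to at most one active basis.

*Proof.* At the start the larger elements are $w_1,\dots,w_{2L}$ and the tags other than $*$. They are all lifted to level 1. Each of these tags then pushes its mass to $*$ on $B_0$. This leaves one basis for each of them, with holes $W-w_0$.

For each tag, list its $2L$ holes from the table, with $a^1_l$ in place of $a^0_l$. Order the lists so that every element of $A^1\cup F^0\cup F^1$ has the same position in all lists containing it. This is possible because $F^0\cap F^1=\{p_{L-1}\}$.

Treat $w_1,\dots,w_{2L}$ in turn. The element $w_i$ pushes on every active basis, in full, to the $i$th element of its list. The resulting hole sets are admissible, since they arise from admissible sets by replacing elements with elements of $E_L$.

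The elements of $E_0\cup T\cup T'$ do not become larger during these treatments, so they stay on level 0. Every other target receives all its pushes in one treatment, while it is on level 0. It then becomes larger and is lifted before the next $w_i$ is treated.

Finally, for each $l$, move the holes at $a^1_l$ along
$$a^1_l\to c_l\to t'_l\to t_l\to a^0_l.$$
These holes belong to $Z_l$ and to all the $X_i$. Each receiving element is neutral on level 0, takes over the whole excess, and is lifted.

Throughout, some element is larger, level 0 is nonempty and no level exceeds 1. So the algorithm does not stop. ∎

## 3.2 The rounds

Put $\beta_j=(L-j)Lm$, and let $Z_l(v)$ be the basis with tag $Z_l$ and holes $(T'-t'_l+v)\cup F^1$. The execution continues with rounds $j=0,\dots,L-2$. Round $j$ starts in the following state, where $b=j\bmod2$.

**(S1)** $\varphi=k$ on $E_k$ for $k\le j$, and $\varphi=j+1$ on $U_{j+1}$.

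**(S2)** The excess is $m$ on $E_{j+1}\cup\dots\cup E_{L-1}$, it is $Lm+\beta_j$ on $A^b$, and it is $L^5$ at one element $w\in W$. All other elements outside $E_0$ are neutral.

**(S3)** The tag $X_i$ has one active basis, with holes $A^b\cup F^1$. The tag $Y_i$ has one, with holes
$$T'\cup\{t_{i+j},\dots,t_{i+L-1}\}\cup\{q_0,\dots,q_{j-1}\}.$$
The tag $Z_l$ has mass $\beta_j$ on $Z_l(a^b_l)$ and the rest on $Z_l(t_l)$. Every active basis with tag $P$ has the hole $w$, and no other holes occur in $W$.

Lemma 4 gives this state for $j=0$.

A *descent* carries an excess of $m$ down to $E_0$ within one wave. It follows one of the two routes
$$q_\kappa\to q_{\kappa-1}\to\dots\to q_0,$$
$$q_{L-1}\to\dots\to q_{\kappa+1}\to p_\kappa\to p_{\kappa-1}\to\dots\to p_1\to\{z_1,\dots,z_m\},$$
starting wherever the excess is. A wave which reaches $p_\kappa$ on the second route is *long*.

The arcs leaving $p_k$ with $k$ odd, including the $m$ arcs $p_1\to z_i$, are *special*. Any other arc, leaving $E_k$ say, is crossed by one push on the reference basis of $R^{k\bmod2}$. A special arc is crossed by pushes on bases with tag $P$ or $G$. We specify these pushes in Section 4; the basis with tag $G$ is only ever pushed in full.

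For $J\subseteq\{3,5,\dots,\kappa\}$, let $P(J)$ be the reference basis of $P$ with the holes $p_k$, $k\in J$, moved to $p_{k-1}$, and with its hole in $W$ at the current position. By Remark 2(a), $P(J)$ permits every special arc leaving a $p_k$ with $k\notin J$. The same is true of the corresponding bases with tag $G$.

There will be $(L-1)(L^2+2)\le L^3$ descents, so at most $L^4m=L^5/20$ units are pushed along the routes in total. Thus $P(\emptyset)$ and the reference bases of $R^0,R^1$ always have mass greater than $m$, and a descent can always be completed.

Round $j$ consists of five steps.

1. Start a wave at $p_{j+1}$. It pushes $m$ units to $q_j$ on the basis with tag $S^{(j+1)\bmod 2}$, and a descent follows. Then start a wave at $q_{j+1}$, which is a descent. (A descent from $q_0$ is empty.)

2. Lift all remaining larger elements to level $j+2$.

3. For each $l\in\mathbb Z_L$ in turn, do the following.
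   - Start a wave at $a^b_l$. Push $\beta_j$ units to $c_l$ on $Z_l(a^b_l)$. Then, for every $i$, push $m$ units to $t_{i+l}$ on the basis with tag $X_i$.
   - The first element of the queue is $c_l$. It is lifted, and the queue is emptied.
   - Each element of $T$ now has excess $m$ and starts its own wave. The element $t_{i+j}$ pushes $m$ units to $q_j$ on the basis with tag $Y_i$ given in (S3), and a descent follows.

4. For each $l$, move $\beta_j$ units along $c_l\to t'_l\to t_l$ on the bases with tag $Z_l$, lifting $t'_l$ and $t_l$ when they receive them. Then $t_l$ pushes to $a^{1-b}_l$, with $m$ units on each $X_i$ and $\beta_{j+1}=\beta_j-Lm$ units on $Z_l(t_l)$. Lift $a^{1-b}_l$.

5. Pass the excess of $w$ through the other $2L$ elements of $W$, one after another. Each of these $2L$ treatments pushes on every active basis with tag $P$, in full, and the receiving element is then lifted.

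**Lemma 5.** These steps form a valid continuation of Algorithm 1, and they establish (S1)–(S3) for $j+1$.

*Proof.* *Selection and stopping.* Between waves, all larger elements are on levels $j+1$ and $j+2$. We start a wave on level $j+2$ only when no larger element is left on level $j+1$. The levels $0,\dots,j+1$ are occupied by $E_0,\dots,E_{j+1}$, no level exceeds $j+2$, and $W$ always contains a larger element. So neither (I) nor (II) holds.

*Pushes.* Every push goes down one level, and the amounts pushed in a treatment add up to the excess. It remains to check the other conditions of Remark 2(a).

In Step 1, the earlier pushes on the same tag changed neither the slack $d_{j+1}=1$ nor the holes in $E_j\cup E_{j+1}$.

The pushes inside $E_L$ need only that the target is not a hole. For $X_i$ in Step 3 this holds because the elements $t_{i+l}$ are distinct for distinct $l$. In the other cases it is immediate from (S3).

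The basis with tag $Y_i$ in (S3) has $d_k=k-j$ for $j\le k\le L$, so its hole $t_{i+j}$ can move to $q_j$. Its mass $Lm$ is used up exactly by the $L$ pushes made on it in Step 3. After that step, $Y_i$ has one active basis, with $d_{j+1}=0$, and $X_i$ has the holes $T\cup F^1$ required in Step 4.

*Liftings.* Each lifted element $s$ lies in $U_{j+2}$ and is on level $j+1$. Let $B$ be an active basis with hole $s$.

Suppose first that its tag is not one of the $Y_i$. The reference basis of that tag has $d_{j+1}=0$ or $d_{j+2}=0$, and slacks never increase during the rounds. Suppose next that its tag is some $Y_i$. Then $s\in T\cup T'$, so we are in Step 4 and $d_{j+1}=0$.

In both cases $C(B,s)\subseteq U_{j+1}$ by Remark 2(b). This set has no element on level $j$. So there is no active triple at $s$, and the lifting is correct.

*The new state.* Step 1 neutralizes $E_{j+1}$. Step 2 lifts $E_{j+2},\dots,E_{L-1}$, $A^b$ and $w$. Step 3 lifts the $c_l$, Step 4 lifts $T'\cup T\cup A^{1-b}$, and Step 5 lifts $W-w$. This gives (S1). The listed pushes give (S2) and (S3). ∎

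The next lemma limits what a reduction can do. We say that a basis with tag $P$ *has used* a special arc if the corresponding hole has been moved along it.

**Lemma 6.** At any moment of a round, let $\sum_B\eta_B\chi_B=0$ be a linear relation among the active bases. Then $\eta_B=0$ unless $B$ has tag $P$. Moreover, the $\eta_B$ sum to zero over all bases with tag $P$, and also over those among them which have used any given special arc.

*Proof.* The coordinate of a tag shows that the $\eta_B$ sum to zero over the bases with that tag. We may therefore subtract a fixed vector from all bases with the same tag. Ignore the coordinates in $W$. The remaining differences are as follows.

- Each of the tags $X_i$, $S^0$, $S^1$, $G$ has only one active basis.
- The tag $Y_i$ has at most two, which differ by the move $t_{i+j}\to q_j$.
- The tag $Z_l$ has at most two, which differ by a move between $t_l$ and one of $a^0_l,a^1_l,c_l,t'_l$.
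- A basis with tag $R^0$ or $R^1$ differs from its reference basis by at most one move, along a non-special arc of the routes.
- A basis with tag $P$ differs from its reference basis by moves along distinct special arcs.

Each arc in this list belongs to only one tag. Together the arcs form a forest: the routes are two disjoint trees, each $t_l$ is attached to them by at most one arc, and each arc of a $Z_l$ adds a leaf at $t_l$.

The vectors $\chi_s-\chi_t$ of the arcs of a forest are linearly independent. Hence every arc has total coefficient zero in the relation. For a tag other than $P$, this makes $\eta_B$ vanish on all its bases but at most one, and hence on all of them. For $P$ it is the last assertion. ∎

**Remark 3.** A reduction changes $\lambda$ by such a relation. So it affects only the tag $P$, and it preserves both the total mass of $P$ and the mass which has used each special arc. In particular, the mass of $P(\emptyset)$ stays at least $L^5-L^4m$. By induction over the operations, the rounds can be carried out, and Lemmas 5 and 6 remain true, whatever reductions are inserted. During the segment of Lemma 4 a reduction changes nothing.

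# 4 The number of pushes

We now give two ways of crossing the special arcs. The first makes each long wave expensive while leaving nothing to reduce. The second makes the active bases accumulate.

## 4.1 Independent active bases

Put $u_i=\kappa+2-2i$ for $1\le i\le m$, and $J_0=\{5,7,\dots,6m+3\}$, so that $|J_0|=3m$. A long wave meets the odd levels in this order: $u_1,\dots,u_m$, then those of $J_0$, then 3, then 1.

Each long wave starts with a *carrier*, a basis of mass $m-1$. In the first long wave this is the basis with tag $G$, and later it is $P(\{3\})$. A named basis keeps its name when it is pushed in full. The wave proceeds as follows.

(i) At $p_{u_i}$, push on the carrier. Then push the remaining unit on $P(\emptyset)$. Call the new basis $P(\{u_i\})$ the $i$th *fragment*.

(ii) At $p_k$ with $k\in J_0$, push on each of the $m$ fragments.

(iii) At $p_3$, push on the first fragment. Then push the remaining $m-1$ units on $P(\emptyset)$. This creates the carrier $P(\{3\})$ for the next long wave.

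(iv) At $p_1$, push to $z_i$ on the $i$th fragment, for $i=1,\dots,m$.

A carrier or fragment can coincide with another active basis only after its last push in this list. So the masses are as stated, and each treatment moves exactly $m$ units. Part (ii) contains $3m(m-1)$ common pushes.

**Lemma 7.** With these choices the active bases are linearly independent at every moment of every round.

*Proof.* Consider a relation as in Lemma 6. Only bases with tag $P$ occur in it. Step 5 moves bases in full, so no two active bases differ only on $W$, and we may ignore $W$.

For each $i$, at most one active basis has used $p_1\to z_i$, because the $i$th fragments of all long waves end in the same basis. By Lemma 6, its coefficient is zero.

The remaining bases have the form $P(J)$. Write $\eta_J$ for their coefficients. Lemma 6 gives
$$\sum_J\eta_J=0,\qquad \sum_{J\ni k}\eta_J=0\quad(k=3,5,\dots,\kappa).$$
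Put $\Gamma=\{3,u_1,\dots,u_m\}$. The nonempty sets $J$ which occur are all contained in one of the following three families. Absent members are given coefficient zero.

*Outside (i)–(iv), and in (i) before the last push on the carrier.* The family consists of $\Gamma$, $\{3,u_1,\dots,u_h\}$ and $\{u_1\},\dots,\{u_h\}$, for some $0\le h<m$. The equation for $u_m$ gives $\eta_\Gamma=0$. The equation for 3 then removes the second set, and those for $u_1,\dots,u_h$ remove the rest.

*From that push to the end of (ii).* The family consists of $\Gamma$ and $m$ further sets, the $i$th formed by $u_i$ and some members of $J_0$. The equation for 3 gives $\eta_\Gamma=0$, and those for the $u_i$ remove the rest.

*During (iii) and (iv).* The family consists of $\Gamma$, $\{3\}$, $\{3,u_1\}\cup J_0$, and $\{u_i\}\cup J_0$ for $i\ge2$. By the equations for the $u_i$, each of the $m$ sets containing $J_0$ has coefficient $-\eta_\Gamma$. The equation for $5\in J_0$ gives $m\eta_\Gamma=0$. The equation for 3 then gives $\eta_{\{3\}}=0$.

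In each case the first equation finally gives $\eta_\emptyset=0$. ∎

**Theorem 2.** For every sufficiently large $n$ there are a matroid on $n$ elements, a rational vector $\mathbf g$ with common denominator $\mathcal O(n^5)$, and an initial basis with the following property. Some execution of Algorithm 1 begins with a segment containing
$$\Omega(n^2)\text{ phases},\quad\Omega(n^3)\text{ waves},\quad\Omega(n^4)\text{ neutralizing pushes},\quad\Omega(n^5)\text{ common pushes}.$$
Throughout this segment the active bases are affinely independent, so no reduction can alter it.

*Proof.* Take $m=\lfloor(n-8)/241\rfloor$, and add loops with $\mathbf g=0$ to reach $n$ elements. Run the segment of Lemma 4 and then all rounds, using (i)–(iv). Independence follows from Lemmas 4 and 7.

Each of the $L-1$ rounds contains at least $L$ liftings. Since $10m\ge\kappa+1$, Step 3 of each round $j\ge10m$ contains $L^2$ long waves, and there are at least $9m$ such rounds. Each long wave has at least $\kappa$ neutralizing pushes and at least $3m(m-1)$ common pushes. ∎

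## 4.2 Few reductions

We keep the instance and the rounds, but change the pushes on special arcs. By default, a special arc is crossed by one push of $m$ units on $P(\emptyset)$, and $p_1$ pushes to $z_1$.

Divide the $4m$ odd numbers from $\kappa$ down to 5 into four consecutive blocks of size $m$. Denote the members of block $h$ by $v(h,i)$, $i\in\mathbb Z_m$, where block 1 is the highest. For $\alpha=(\alpha_2,\alpha_3,\alpha_4)\in\mathbb Z_m^3$ and $\alpha_1=0$, put
$$J_h(\alpha,i)=\{v(1,i+\alpha_1),\dots,v(h,i+\alpha_h)\},\qquad 0\le h\le4,$$
the set being empty for $h=0$.

A long wave *of type $\alpha$* crosses the special arc on level $v(h,i+\alpha_h)$ by pushing $m$ units on $P(J_{h-1}(\alpha,i))$. For $h\ge2$ this basis has the required mass, because it received $m$ units in the preceding block. On levels 3 and 1 the wave uses the default pushes. If a reduction occurs during the wave, we finish the wave with default pushes, which is possible by Remark 3.

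If no reduction interrupts it, the wave leaves the $m$ bases $P(J_4(\alpha,i))$ active. The set $J_4(\alpha,i)$ determines $\alpha$ and $i$, and no later descent pushes on these bases.

In each of the rounds $j=10m,\dots,11m-1$, give $m^2$ of the long waves of Step 3 the $m^2$ types with $\alpha_2=j\bmod m$. All other long waves use the default pushes.

**Lemma 8.** Under any $\rho$-policy with $\rho\le m/2$, this execution has at least $5m^6/(\rho+1)$ pushes. Without reductions, it reaches a state with at least $m^4$ active bases.

*Proof.* Among the $m$ chosen rounds, consider $r$ consecutive ones which contain no reduction. Each of them adds $m^3$ distinct bases $P(J_4(\alpha,i))$, and Step 5 does not merge them. Thus Step 5 of the $h$th of these rounds makes $2L$ treatments with at least $hm^3$ pushes each. The $r$ rounds together contain at least
$$2Lm^3(1+\dots+r)\ge Lm^3r^2$$
pushes.

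At least $m/2$ of the chosen rounds contain no reduction, and they form at most $\rho+1$ maximal runs. By the Cauchy–Schwarz inequality, the squares of the lengths of these runs sum to at least $m^2/(4(\rho+1))$. Since $L=20m$, the first claim follows. Without reductions, all $m^4$ bases $P(J_4(\alpha,i))$ are active after round $11m-1$. ∎

**Theorem 3.** Let $\rho\ge0$ be an integer. For each $\rho$-policy, take the largest number of pushes of Algorithm 1 over all instances on $n$ elements, all initial bases and all executions. The minimum of this number over the $\rho$-policies is
$$\Theta\!\left(n^5+\frac{n^6}{\rho+1}\right),$$
with constants independent of $\rho$. For $\rho=0$, the largest possible number of simultaneously active bases is $\Theta(n^4)$.

*Proof.* The upper bound is Lemma 3, applied with $\min\{\rho,n\}$.

For the lower bound use the instance of Theorem 2. That theorem gives $\Omega(n^5)$ pushes under every policy, which suffices when $\rho>m/2$. When $\rho\le m/2$, Lemma 8 gives $\Omega(n^6/(\rho+1))$ pushes, and this term dominates.

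Only neutralizing pushes can increase the number of active bases, each by at most one. The last statement therefore follows from Lemmas 2 and 8. ∎

# 5 Conclusion

All the operation counts in the analysis of the lowest level/bfs strategy are tight up to constant factors. The saving lies in the reductions: $\Theta(n)$ of them give the same worst case number of pushes as one after every wave, and $o(n)$ of them do not.

By Remark 1 and Theorem 3, for every budget of reductions this worst case exceeds that of the highest level rule by a factor $\Omega(n)$. The two rules, which have the same stated time bound in [7], are therefore separated by their numbers of pushes.

Our lower bounds use the freedom to choose among active triples and among lowest elements. They do not show that a particular way of making these choices, such as the list order in Theorem 1, is slow. Whether some such rule gives $o(n^5)$ pushes for this strategy remains open.
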